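# Does Debiasing a Defender Improve Security? Behavioral Levels and True Vulnerability in Attack Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider defenders who protect assets in an acyclic attack graph and misperceive probabilities through Prelec's weighting function. The function has a parameter $\alpha\in(0,1]$, and $\alpha=1$ means no bias. An attack on an edge with investment $x$ succeeds with probability $e^{-x}$, and each defender protects one asset. We ask whether a less biased defender is safer than a more biased one.

For a single defender, this holds on every subdivision of a graph if and only if its attack paths are disjoint apart from a common beginning and end. For fixed levels $\alpha<\beta<1$ and graphs with $m$ edges, the less biased defender needs in the worst case $\Theta(m^{(1-\beta)/\beta})$ times the budget of the other. More strongly, on any interval $[a,1]$ with $a>0$, the true attack probability as a function of $\alpha$ can approximate every continuous $[0,1]$-valued function that is minimal at $1$, even on series-parallel graphs. With $K$ defenders whose levels range over a compact subinterval of $(0,1)$, the Price of Behavioral Anarchy can approximate every continuous function of the $K$ levels with values at least $1$.

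## 1 Introduction

Security budgets for networked systems are allocated by people, and people tend to overweight small probabilities and underweight large ones [2]. Abdallah, Naghizadeh, Hota, Cason, Bagchi and Sundaram [1] added this bias to the attack graph games of [3]. In their model, each defender has a *behavioral level* $\alpha\in(0,1]$, and smaller values mean stronger bias. They showed that a biased defender can move resources away from a minimum cut and thereby expose her asset. They measured the resulting inefficiency by the Price of Behavioral Anarchy (PoBA).

The natural remedy is to reduce the bias, for instance by training. Training is unlikely to remove the bias completely, so its value depends on the following question.

> *If a defender becomes less biased, but not unbiased, does her system become more secure?*

The existing evidence suggests that it does. In the case study of [1], the inefficiency falls as $\alpha$ grows, and this is attributed to better decisions by less biased defenders. The learning scheme of [4, Section 5.2] is motivated by the premise that a higher $\alpha$ earns a higher reinforcement, and the experiments in [4, 5] support probability weighting as a cause of suboptimal defense. Comparative statics in the weighting parameter are known in other security models [6, 7]. In attack graphs, [1, Example 3] shows that the bias of one defender can benefit *another* defender. To our knowledge, no general comparison of two biased levels is known for a defender's own asset.

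In this paper, we answer the question for acyclic graphs and the attack probabilities $e^{-x}$ used in the min-cut and PoBA results of [1]. Section 2 gives the framework, and Section 3 develops rules for computing optimal investments. Sections 4 and 5 contain the main results, of which the first three concern one defender with one asset.

- We characterize the topologies on which reducing bias never hurts, however their edges are subdivided. Every other topology has a subdivision that reverses the expected ranking of any given finite set of biased levels (Proposition 1).
- We determine the worst-case harm from reducing bias, in terms of the number of edges (Proposition 2) and of the min-cut (Proposition 3).
- We determine all uniform limits of the curve of true vulnerability against $\alpha\in[a,1]$. The only constraints are continuity and a minimum at $\alpha=1$ (Proposition 4 and Corollary 1).
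- For $K$ defenders with levels in a compact subinterval of $(0,1)$, the inefficiency of all equilibria can approximate any continuous function of the levels with values at least $1$ (Proposition 5).

Section 6 presents a graph with 19 edges on which a defender with $\alpha=1/2$ invests exactly optimally, while one with $\alpha=2/3$ wastes a quarter of her budget.

Our starting point is that the defender's problem is the $p$-modulus problem for the attack paths, with $p=1/\alpha$ [8, 9]. The uniqueness, duality and series-parallel rules for the modulus in Section 3 are standard, and we include short proofs in the form needed here. The modulus itself is monotone in $p$ [9, Theorem 5.2], but it measures only *perceived* security. Our results concern true security, which is a different functional of the optimizer. The form of Proposition 1 is modeled on Milchtaich's topological characterization of Braess's paradox [10].

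## 2 The Security Game Framework

### 2.1 Attack Graph

Except in Section 5, an *attack graph* is a finite directed acyclic graph $G=(V,\mathcal E)$ with a source $v_s$ and a target $v_t\ne v_s$. We let $\mathcal P$ be the set of attack paths from $v_s$ to $v_t$, and assume that every node and edge lies on one. We write $N=N_G$ for the size of a minimum edge cut.

The *series composition* of two attack graphs identifies the target of the first with the source of the second. The *parallel composition* $G_1\parallel G_2$ identifies the two sources and the two targets. A graph is *series-parallel* if it is built from single edges by these operations. We denote by $R(\ell,w)$ the parallel composition of $w$ paths with $\ell$ edges each.

A *subdivision* replaces each edge by a path, and the *$j$-fold subdivision* uses paths of $j$ edges throughout. We allow parallel edges. By Lemma 2 below, they can be removed by a 2-fold subdivision without changing the true vulnerability.

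### 2.2 The Behavioral Defender

The defender chooses investments $x\in\mathbb R^{\mathcal E}_{\ge0}$ with $\sum_e x_e\le B$, where $B>0$. An attack on edge $e$ succeeds with probability $e^{-x_e}$. A defender of level $\alpha$ perceives a probability $q$ as $\exp(-(-\log q)^\alpha)$, so she perceives this one as $e^{-x_e^\alpha}$. Define the *true* and *perceived protection* by
$$
T(x)=\min_{P\in\mathcal P}\sum_{e\in P}x_e,\qquad U_\alpha(x)=\min_{P\in\mathcal P}\sum_{e\in P}x_e^\alpha .
$$
As in [1], the defender minimizes her perceived vulnerability $e^{-U_\alpha(x)}$, while the true vulnerability is $e^{-T(x)}$.

For $\alpha<1$, her optimal investment $x(\alpha)$ is unique [1, Proposition 1], and by homogeneity it is proportional to $B$. The largest feasible value of $T$ is $B/N$ [1, Proposition 2], and a defender with $\alpha=1$ attains it.

**Definition 1.** The *yield* of level $\alpha<1$ on $G$ is $S_G(\alpha)=T(x(\alpha))/B$. We set $S_G(1)=1/N$.

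Thus $S_G\le 1/N$, and $1-NS_G(\alpha)$ is the fraction of the budget that is wasted. The true vulnerability and its ratio to the optimum are
$$
\hat C(\alpha)=e^{-BS_G(\alpha)},\qquad PoBA(\alpha)=e^{B(1/N-S_G(\alpha))}. \tag{1}
$$
Our question is whether $S_G$ is nondecreasing.

For $\alpha<1$ we write
$$
\tau=\frac{\alpha}{1-\alpha},\qquad p=\frac1\alpha=1+\frac1\tau .
$$
The map $\alpha\mapsto\tau$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and we regard functions of $\alpha$ as functions of $\tau$ when convenient. The value of $\tau$ for a second level $\beta$ is denoted by $\tau'$.

## 3 Properties of the Optimal Investments

Let $\alpha<1$. If edge $e$ is subdivided into $\ell_e$ edges that receive $y_e$ in total, then by concavity the defender spreads $y_e$ evenly and perceives protection $\ell_e^{1-\alpha}y_e^\alpha$. We call $\ell_e$ the *length* of $e$. Lengths equal $1$ unless stated otherwise. The cheapest way to obtain one unit of perceived protection solves
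$$
\min_{y\ge0}\ \sum_e y_e\quad\text{subject to}\quad\sum_{e\in P}\ell_e^{1-\alpha}y_e^\alpha\ge1\quad(P\in\mathcal P). \tag{2}
$$
We allow any lengths in $[0,\infty]$ such that every attack path has an edge of nonzero length. Paths containing an edge of infinite length impose no constraint.

**Lemma 1.** *Problem (2) has a unique solution $y$, which vanishes on edges of length $0$ or $\infty$. If $\alpha_n\to\alpha\in(0,1)$ and positive finite lengths $\ell^n$ converge to $\ell$, then the corresponding solutions $y^n$ converge to $y$.*

*Proof.* In the variables $\rho_e=y_e^\alpha$, we minimize the strictly convex, coercive function $\sum\rho_e^p$ over a nonempty polyhedron. Edges of length $0$ or $\infty$ contribute to no constraint. This proves the first statement.

For $\delta>0$, the vector $y+\delta\mathbf 1$ is feasible for the $n$th problem once $n$ is large. Hence $(y^n)$ is bounded, and each limit point costs no more than $y$. Each limit point is also feasible for the limiting problem, so it equals $y$. ∎

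For positive finite lengths, define
$$
c_G=\sum_e y_e,\qquad d_G=T(y),\qquad r_G=c_G^{-\tau}.
$$
Thus $c_G$ is the *price* of one unit of perceived protection, and $d_G$ is the true protection that comes with it. The cheapest way to obtain perceived protection $\theta$ is $\theta^py$. Therefore
$$
x(\alpha)=By/c_G,\qquad S_G=d_G/c_G .
$$
For unit lengths, investing $1$ on each edge of a min-cut shows that $c_G\le N$.

By Lemma 1, $S_G$ is continuous on $(0,1)$. It is also continuous at $1$, because $U_\alpha\to T$ uniformly on the feasible investments as $\alpha\uparrow1$.

**Lemma 2.** *Let $\alpha\in(0,1)$.*

*(a) An edge of length $\ell\in(0,\infty)$ has $c=d=\ell^{-1/\tau}$ and $r=\ell$. Multiplying all lengths in a graph by $j$ multiplies $c$ and $d$ by $j^{-1/\tau}$, multiplies $r$ by $j$, and preserves $S$.*

*(b) In a parallel composition, $y$ restricts to the solution of (2) on each part. Hence $c=\sum_i c_i$ and $d=\min_i d_i$.*

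*(c) In a series composition, $r=\sum_i r_i$. Part $i$ receives the share $\theta_i=r_i/r$ of both the perceived protection and the budget, and*
$$
d=\sum_i\theta_i^{\,p}d_i,\qquad S=\sum_i\theta_iS_i .
$$

*Proof.* Part (a) follows by scaling, and in (b) the problem separates. In (c), both kinds of protection add over the parts. The defender therefore minimizes $\sum_i c_i\theta_i^p$ subject to $\theta\ge0$ and $\sum_i\theta_i=1$. At the minimum, $c_i\theta_i^{1/\tau}$ does not depend on $i$. This gives $\theta_i=r_i/r$ and $c_i\theta_i^p=\theta_ir^{-1/\tau}$, from which the formulas follow. ∎

In particular, $R(\ell,w)$ has
$$
c=w\ell^{-1/\tau},\qquad d=\ell^{-1/\tau},\qquad r=\ell w^{-\tau},\qquad S=1/w. \tag{3}
$$
If $G$ is a series composition of a graph $H$ and $k\ge0$ single edges, then
$$
1-S_G=\frac{r_H}{k+r_H}\,(1-S_H). \tag{4}
$$
The next lemma shows that the first factor in (4) never increases when bias is reduced.

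**Lemma 3.** *For every attack graph, $r_G$ is nonincreasing in $\alpha\in(0,1)$.*

*Proof.* The vector $\rho=y^\alpha$ minimizes $\sum|\rho_e|^p$ over $\mathbb R^{\mathcal E}$ subject to the path constraints. The KKT conditions give multipliers $\mu_P\ge0$, supported on tight constraints, with $p\rho_e^{p-1}=\sum_{P\ni e}\mu_P$. Multiplying by $\rho_e$ and summing gives $\sum_P\mu_P=pc_G(\alpha)$.

Hence $f_e=\rho_e^{p-1}/c_G(\alpha)$ is the probability that a path drawn proportionally to $\mu$ contains $e$. In particular $f_e\le1$. Since $(p-1)(1+\tau)=p$, we have $\sum_ef_e^{1+\tau}=r_G(\alpha)$.

Let $\rho'$ be the corresponding solution at a level $\beta\in(\alpha,1)$. Averaging its constraints over the random path and applying Hölder's inequality gives
$$
1\le\sum_ef_e\rho_e'\le\Big(\sum_ef_e^{1+\tau'}\Big)^{1-\beta}c_G(\beta)^\beta .
$$
Therefore $r_G(\beta)\le\sum_ef_e^{1+\tau'}\le\sum_ef_e^{1+\tau}=r_G(\alpha)$. ∎

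## 4 Effects of Debiasing a Single Defender

### 4.1 Topologies on Which Debiasing Never Hurts

Call $G$ a *spindle* if it is a parallel composition of one or more paths, possibly preceded and followed by a single path. The graph in [1, Example 1] is a spindle.

**Proposition 1.** *Let $G$ be an attack graph.*

*(a) If $G$ is a spindle, then the yield of every subdivision of $G$ is nondecreasing on $(0,1]$.*

*(b) Otherwise, for any levels $0<\alpha_1<\dots<\alpha_n<1$, some subdivision $G'$ of $G$ satisfies $S_{G'}(\alpha_1)>\dots>S_{G'}(\alpha_n)$.*

*Proof.* (a) A subdivision of a spindle is a spindle. If its parallel part $H$ has path lengths $\ell_1,\dots,\ell_w$, then by Lemma 2,
$$
S_H=\Big(\sum_i(\ell_{\max}/\ell_i)^{1/\tau}\Big)^{-1},
$$
which is nondecreasing. Together with Lemma 3, this shows that both factors in (4) are nonnegative and nonincreasing. The level $\alpha=1$ is covered by $S_G\le1/N$.

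(b) We first partition $V$ into sets $V_1\ni v_s$, $V_2$ and $V_3\ni v_t$ with two properties.

1. The edges between different sets on any attack path are either one $V_1V_3$ edge, or one $V_1V_2$ edge and one $V_2V_3$ edge. Every such choice of edges occurs on some attack path.
2. The numbers $n_{12},n_{23}\ge1$ and $n_{13}\ge0$ of these edges satisfy at least two of the inequalities $n_{12}\ge2$, $n_{23}\ge2$, $n_{13}\ge1$.

Call a node *avoidable* if some attack path misses it. Suppose that an avoidable node $z$ has in-degree or out-degree at least $2$. Let $V_2=\{z\}$, and let $V_1$ and $V_3$ be the nodes before and after $z$ in a topological order. Every node of $V_1$ is reachable from $v_s$ within $V_1$, and every node of $V_3$ reaches $v_t$ within $V_3$. This gives property 1. A path avoiding $z$ shows that $n_{13}\ge1$, which gives property 2.

Otherwise, every avoidable node has in-degree and out-degree $1$. The unavoidable nodes then split $G$ into a series of blocks, each a parallel composition of paths. Since $G$ is not a spindle, at least two blocks contain more than one path. Choose two such blocks with no other such block between them. Let $V_2$ be the nodes of the path joining them, which may be a single node, and let $V_1$ and $V_3$ be the nodes before and after this path. Property 1 holds, and $n_{12},n_{23}\ge2$.

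Reversing all edges and exchanging the terminals preserves the yield. We may therefore assume that $n_{23}\ge2$, and that $n_{12}\ge2$ or $n_{13}\ge1$. Assign the following lengths:

- $0$ to every edge inside one of the three sets;
- $\delta>0$ to every $V_1V_2$ edge;
- $1$ to one $V_2V_3$ edge and $\infty$ to the others;
- $2$ to every $V_1V_3$ edge.

By property 1, problem (2) reduces to that of a series-parallel graph. This graph consists of $n_{12}$ parallel edges of length $\delta$ followed by a unit edge, all in parallel with $n_{13}$ edges of length $2$. By Lemma 2, the total cost is
$$
(1+\delta n_{12}^{-\tau})^{-1/\tau}+n_{13}2^{-1/\tau}.
$$
Each $V_1V_3$ edge receives $2^{-1/\tau}$, and each $V_1V_2$ edge receives
$$
\delta\,n_{12}^{-1-\tau}(1+\delta n_{12}^{-\tau})^{-p}.
$$
A path through an edge of infinite length meets only this last investment. For small $\delta$, such a path attains $T(y)$ at each of the given levels. At these levels,
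$$
\lim_{\delta\downarrow0}\ \frac1\delta\cdot\frac{T(y)}{\sum_ey_e}=\frac{n_{12}^{-1-\tau}}{1+n_{13}2^{-1/\tau}} .
$$
The right side is strictly decreasing in $\tau$, because $n_{12}\ge2$ or $n_{13}\ge1$. So the required strict inequalities hold for some $\delta>0$. By Lemma 1, they persist when all lengths are approximated by positive rationals. Scaling these to integers gives $G'$. ∎

### 4.2 How Much Debiasing Can Hurt

To match the true security of level $\alpha$, a defender of level $\beta$ needs $S_G(\alpha)/S_G(\beta)$ times as much budget. We bound this factor using a generalization of the cross-over graph in the experiments of [4].

Given attack graphs $G_1,G_2$, the graph $X(G_1,G_2)$ has junctions $v_s,v_1,v_2,v_t$ and consists of:

- copies of $G_1$ from $v_s$ to $v_1$ and from $v_2$ to $v_t$;
- copies of $G_2$ from $v_s$ to $v_2$ and from $v_1$ to $v_t$;
- the *cross edge* $(v_1,v_2)$.

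**Lemma 4.** *In the solution of (2) on $X(G_1,G_2)$, each copy of $G_1$ has perceived protection $u$, each copy of $G_2$ has $1-u$, and the cross edge has $(1-2u)_+$. Here $u\in[0,1]$ minimizes*
$$
F(u)=2c_1u^p+2c_2(1-u)^p+(1-2u)_+^p .
$$
*If $c_1>c_2$, then $u<1/2$. If $c_1\le c_2$, then $u=r_1/(r_1+r_2)\ge1/2$ and the cross edge receives nothing.*

*Proof.* Write (2) in terms of the perceived protections of the five parts. The resulting problem is strictly convex and symmetric in the two copies, so its solution is symmetric. Given $u$, the stated values are the smallest feasible ones for the other parts, and $u>1$ is wasteful. This gives $F$.

The function $F$ is convex and differentiable, and $F'(1/2)$ has the sign of $c_1-c_2$. This settles the case $c_1>c_2$. If $c_1\le c_2$, then $r_1/(r_1+r_2)\ge1/2$ minimizes the sum of the first two terms and makes the third zero. ∎

**Proposition 2.** *Fix $0<\alpha<\beta<1$. There is $\kappa=\kappa(\alpha,\beta)>0$ such that, for all $m\ge1$,*
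$$
\kappa\,m^{(1-\beta)/\beta}\ \le\ \max_{G:\,|\mathcal E|\le m}\ \frac{S_G(\alpha)}{S_G(\beta)}\ \le\ m^{(1-\beta)/\beta}.
$$

*Proof.* Note that $(1-\beta)/\beta=1/\tau'$. At level $\beta$, a path with at most $m$ edges and perceived protection at least $1$ carries investment at least $m^{-1/\tau'}$. Since $c_G\le N$, we get $S_G(\beta)\ge m^{-1/\tau'}/N$. Together with $S_G(\alpha)\le1/N$, this proves the upper bound.

For the lower bound, choose positive integers $j,k$ with $2^\tau<k/j<2^{\tau'}$. Let $G=X(G_1,G_2)$, where
$$
G_1=R(j,1)\parallel R(n,1),\qquad G_2=R(k,2).
$$
This graph has $2n+2j+4k+1$ edges and $N\le4$.

At level $\alpha$, we have $c_1>j^{-1/\tau}>2k^{-1/\tau}=c_2$. Let $u_0<1/2$ minimize $F$ when $c_1$ is replaced by $j^{-1/\tau}$. Increasing $c_1$ increases $F'$, so $u\le u_0$ for every $n$. Every attack path crosses a copy of $G_2$ or the cross edge. Hence
$$
S_G(\alpha)\ge\tfrac14\min\{2^{-p}k^{-1/\tau},\,(1-2u_0)^p\},
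$$
which is positive and independent of $n$.

At level $\beta$, we have $c_1=j^{-1/\tau'}+n^{-1/\tau'}<c_2$ for large $n$, so the cross edge receives nothing. The attack path formed by the two long paths and the cross edge gives $d_G\le2n^{-1/\tau'}$. An attack path with $j+k$ edges gives $c_G\ge(j+k)^{-1/\tau'}$. Thus $S_G(\beta)=O(n^{-1/\tau'})$, which proves the bound for large $m$. A single edge has ratio $1$, so decreasing $\kappa$ covers the remaining $m$. ∎

**Remark 1.** The exponent does not depend on $\alpha$, and the same upper bound holds when level $\beta$ is compared with an unbiased defender. In the worst case, a defender therefore loses as much against a slightly *more* biased defender as against an unbiased one, up to a constant factor. ∎

The harm is more limited when one edge lies on all attack paths.

**Proposition 3.** *If $N=1$, then for every budget and all $0<\alpha<\beta\le1$,*
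$$
PoBA(\beta)\le PoBA(\alpha)^2 .
$$
*No smaller exponent is valid for all such graphs and levels. For each $N\ge2$, no finite exponent is valid for all graphs with min-cut $N$ and all levels.*

*Proof.* We may assume that $\beta<1$ and that $G$ is not a path. Then $G$ is a series composition of the $k\ge1$ edges common to all attack paths and some graphs with min-cut at least $2$. Let $H$ be the series composition of the latter graphs. By Lemma 2(c), the order of the parts is irrelevant, so (4) applies. Since $0\le S_H\le1/2$, Lemma 3 gives
$$
1-S_G(\beta)\le\frac{r_H(\beta)}{k+r_H(\beta)}\le\frac{r_H(\alpha)}{k+r_H(\alpha)}\le2\,(1-S_G(\alpha)).
$$
By (1), this is the stated inequality.

Now fix $w\ge2$, and let $H$ be the series composition of $R(\ell,w)$ and $R(1,1)\parallel R(n,w-1)$. Its min-cut is $w$. As $n\to\infty$, the second part has $r\to1$ and $S\to0$, so
$$
S_H\to\frac1w\cdot\frac{\ell}{\ell+w^\tau}.
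$$
Take $\alpha=1/2$. Choose $\ell$ large, then $\beta$ close to $1$, and then $n$ large. This makes $S_H(\alpha)$ arbitrarily close to $1/w$ and $S_H(\beta)$ arbitrarily close to $0$. By (1), no finite exponent is valid for $N=w$.

Finally, take $w=2$ and put one edge in series with the $j$-fold subdivision of $H$. As $j\to\infty$, the yield at both levels tends to $S_H$ by (4). The ratio $(1-S(\beta))/(1-S(\alpha))$ can therefore be made arbitrarily close to $2$. ∎

### 4.3 The Possible Shapes of the Vulnerability Curve

We now construct graphs with a prescribed yield. A narrow and a wide block in series have a price that, relative to a block of intermediate width, is concentrated near one behavioral level. Parallel composition adds such peaks, which lets us prescribe the price. A further series composition converts the price into true protection.

For a graph $H$ and positive integers $\ell,w$, call
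$$
\pi(\tau)=\frac{c_H}{w\ell^{-1/\tau}}
$$
the *price of $H$ relative to $R(\ell,w)$*.

**Lemma 5.** *Let $I\subset(0,\infty)$ be a compact interval, let $\phi:I\to(0,\infty)$ be continuous, and let $\epsilon>0$. There are a series-parallel graph $H$ and positive integers $\ell,w$ such that $|\pi-\phi|<\epsilon$ and $\ell^{1/\tau}d_H<\epsilon$ on $I$.*

*Proof.* Let $\mathcal F\subset C(I)$ be the set of relative prices of series-parallel graphs, over all $\ell,w$. Taking $i$ parallel copies of the $j$-fold subdivision of $H$, and replacing $(\ell,w)$ by $(j\ell,iw)$, preserves $\pi$. Any two members of $\mathcal F$ can thus be realized with the same $(\ell,w)$, and parallel composition then realizes their sum. Replacing only $w$ by $iw$ divides $\pi$ by $i$. Hence the uniform closure $\overline{\mathcal F}$ is a closed convex cone.

Let $n\ge2$. By (3), the series composition of $R(\ell_1,1)$ and $R(\ell_2,n^2)$ has price
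$$
\Big(\frac{\ell_1}{\ell}n^{\tau}+\frac{\ell_2}{\ell}n^{-\tau}\Big)^{-1/\tau}
$$
relative to $R(\ell,n)$. The two coefficients are arbitrary positive rationals. Therefore $\overline{\mathcal F}$ contains $(n^{\tau-\sigma}+n^{\sigma-\tau})^{-1/\tau}$ for every real $\sigma$.

The rest is a standard approximate identity argument. The function
$$
A(\tau)=\int_{\mathbb R}(2\cosh z)^{-1/\tau}\,dz
$$
is positive and continuous. Extend $\phi/A$ from $I$ to a nonnegative, continuous, compactly supported function $\psi$ on $\mathbb R$, and put
$$
\phi_n(\tau)=\log n\int_{\mathbb R}\frac{\psi(\sigma)\,d\sigma}{(n^{\tau-\sigma}+n^{\sigma-\tau})^{1/\tau}}
=\int_{\mathbb R}\psi\Big(\tau+\frac z{\log n}\Big)(2\cosh z)^{-1/\tau}\,dz .
$$
The first integral is a uniform limit of Riemann sums, so $\phi_n\in\overline{\mathcal F}$. In the second, $\psi$ is bounded and uniformly continuous, and $(2\cosh z)^{-1/\tau}\le e^{-|z|/\max I}$. Hence $\phi_n\to\psi A=\phi$ uniformly on $I$, and $\phi\in\overline{\mathcal F}$.

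Choose $H,\ell,w$ with $|\pi-\phi|<\epsilon/2$, and add a path of $L$ edges in parallel to $H$. This raises $c_H$ by $L^{-1/\tau}$ and forces $d_H\le L^{-1/\tau}$. Both requirements hold for large $L$. ∎

Let $Q$ be the series composition of $R(\ell,w)$ and a graph $H$ with relative price $\pi$. In Lemma 2(c), the share of $R(\ell,w)$ is $(1+\pi^{-\tau})^{-1}$. Consequently,
$$
0\le\ell^{1/\tau}d_Q-\Psi_\tau(\pi)\le\ell^{1/\tau}d_H,\qquad\text{where }\Psi_\tau(\pi)=(1+\pi^{-\tau})^{-p}. \tag{5}
$$
The map $\Psi_\tau$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Both it and its inverse $g\mapsto(g^{-\alpha}-1)^{-1/\tau}$ are jointly continuous in $\tau$ and their argument.

**Proposition 4.** *Let $a\in(0,1)$, and let $g:[a,1]\to[0,1]$ be continuous with $g(1)=1$. For every $\epsilon>0$, there is a series-parallel attack graph $G$ such that*
$$
|N_GS_G(\alpha)-g(\alpha)|<\epsilon\qquad\text{for all }\alpha\in[a,1].
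$$

*Proof.* We assume $\epsilon<1/2$ and obtain an error below $4\epsilon$, which suffices. Let $\tau_0=a/(1-a)$ and $\tilde g=\min\{1-\epsilon,\max\{\epsilon,g\}\}$. Since $g(1)=1$, there is an integer $M>\tau_0$ such that $\tilde g=1-\epsilon$ for $\tau\ge M$.

Apply Lemma 5 to $\phi=\Psi_\tau^{-1}(\tilde g)$ on $[\tau_0,M+2]$, with a sufficiently small error. We obtain $H,\ell,w$ such that
$$
|\Psi_\tau(\pi)-\tilde g|<\epsilon\quad\text{and}\quad\ell^{1/\tau}d_H<\epsilon\qquad\text{on }[\tau_0,M+2].
$$

To control larger $\tau$, let $H_n=H\parallel R(\ell n^{M+1},wn)$. Then $d_{H_n}\le d_H$, and the relative price of $H_n$ is
$$
\pi_n=\pi+n^{1-(M+1)/\tau}.
$$
Let $Q$ be the series composition of $R(\ell,w)$ and $H_n$. For large $n$, (5) gives the following.

- On $[\tau_0,M]$, we have $\pi_n\to\pi$ uniformly, so $|\ell^{1/\tau}d_Q-\tilde g|<2\epsilon$.
- On $[M,M+2]$, we have $\ell^{1/\tau}d_Q\ge\Psi_\tau(\pi_n)\ge\Psi_\tau(\pi)>1-2\epsilon$.
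- On $[M+2,\infty)$, we have $\pi_n^{-\tau}\le1/n$ and $p\le2$, so $\ell^{1/\tau}d_Q\ge(1+1/n)^{-2}>1-2\epsilon$.

Fix such an $n$. Then $\min\{1,\ell^{1/\tau}d_Q\}$ is within $3\epsilon$ of $g$ for all $\tau\ge\tau_0$.

Finally, let $G=Q\parallel R(\ell,W)$. Its min-cut is $W+N_Q$, so Lemma 2(b) gives
$$
N_GS_G=\frac{W+N_Q}{W+\ell^{1/\tau}c_Q}\,\min\{1,\ell^{1/\tau}d_Q\}.
$$
Since $\ell^{1/\tau}c_Q\le\ell^{1/\tau_0}N_Q$, the fraction tends to $1$ uniformly on $[\tau_0,\infty)$ as $W\to\infty$. This gives the required estimate on $[a,1)$. At $\alpha=1$, both $N_GS_G$ and $g$ equal $1$. ∎

**Corollary 1.** *Let $a\in(0,1)$. A function $f:[a,1]\to[0,1]$ is a uniform limit of true vulnerability curves $\hat C$, over attack graphs and budgets, if and only if it is continuous and $f(\alpha)\ge f(1)$ for all $\alpha$. Series-parallel graphs suffice.*

*Proof.* Every curve $\hat C$ has the two properties, and they pass to uniform limits.

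Conversely, after replacing $f$ by $\delta+(1-2\delta)f$ for small $\delta>0$, we may assume $0<f<1$. Put $b=-\log f(1)$ and $g=-(\log f)/b$. Take $G$ from Proposition 4 and $B=bN_G$. Then $\hat C=e^{-bN_GS_G}$ is within $b\epsilon$ of $f=e^{-bg}$. ∎

For example, there is a graph on which every level in $[0.1,0.6]$ wastes less than $1\%$ of the budget, while every level in $[0.61,0.99]$ wastes more than $99\%$.

## 5 Analysis of Multi-Defender Games

We now consider the Behavioral Security Game of [1] with $K$ defenders, on an acyclic graph with one source. Defender $D_k$ has level $\alpha_k$, budget $B_k$, and one asset $t_k$ with loss $L_k>0$. She may invest on any edge. An attack on an edge with total investment $x$ succeeds with probability $e^{-x}$. Each defender minimizes the perceived vulnerability of her asset, so the losses do not affect her best responses.

A pure Nash equilibrium (PNE) exists for all levels in $(0,1]$ [1, Proposition 4]. The total true cost is the sum over $k$ of $L_k$ times the true vulnerability of $t_k$. The *inefficiency* of a PNE is its total true cost divided by the minimum achievable with budget $\sum_kB_k$. The PoBA is the supremum of the inefficiency over all PNE.

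We need the following consequence of Lemma 5.

**Lemma 6.** *Let $I\subset(0,\infty)$ be a compact interval, let $g_1,\dots,g_n:I\to(0,\infty)$ be continuous, and let $\epsilon>0$. There are a positive integer $\ell$ and series-parallel graphs $Q_i$ with $|\ell^{1/\tau}d_{Q_i}-g_i|<\epsilon$ on $I$ for all $i$.*

*Proof.* Consider first one function $g$. If $g<1$, apply Lemma 5 to $\Psi_\tau^{-1}(g)$ and use (5). In general, choose an integer $j$ with $j^{-1/\tau}g<1$ on $I$. Approximate this function closely enough, and replace $\ell$ by $j\ell$.

Passing from $(Q,\ell)$ to the $j$-fold subdivision of $Q$ and $j\ell$ preserves $\ell^{1/\tau}d_Q$. Hence finitely many functions can be given a common $\ell$. ∎

**Proposition 5.** *Let $K\ge2$, let $J\subset(0,1)$ be a compact interval, and let $\Phi:J^K\to[1,\infty)$ be continuous. For every $\epsilon>0$, there are an acyclic graph, assets, budgets and losses with the following property. For all $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)\in J^K$, every PNE has inefficiency within $\epsilon$ of $\Phi(\boldsymbol\alpha)$. In particular, $|PoBA-\Phi|\le\epsilon$ on $J^K$.*

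*Proof.* Fix $b>\max\log\Phi$, and let $g=b-\log\Phi$, so that $0<g\le b$. Let $\delta>0$. We build a game in which the true protection of $t_K$ is close to $g$ at every PNE, while a planner can achieve about $b$.

*Step 1: separating the variables.* We use the classical approximation of a continuous function by a minimum of cones. Since $g$ is bounded and uniformly continuous, there is $\Lambda>0$ such that
$$
|g(\boldsymbol\alpha)-g(\mathbf z)|\le\delta+\Lambda\|\boldsymbol\alpha-\mathbf z\|_1\qquad\text{for all }\boldsymbol\alpha,\mathbf z\in J^K.
$$
Choose points $\mathbf z^1,\dots,\mathbf z^m\in J^K$ such that every point of $J^K$ is within distance $\delta/\Lambda$ of one of them in this norm. Define
$$
g_{k0}=b/K,\qquad g_{kj}(\alpha)=g(\mathbf z^j)/K+\Lambda|\alpha-z_k^j|\quad(1\le j\le m).
$$
Every sum $\sum_kg_{kj}(\alpha_k)$ is at least $g(\boldsymbol\alpha)-\delta$. The sum for the point $\mathbf z^j$ nearest to $\boldsymbol\alpha$ is at most $g(\boldsymbol\alpha)+3\delta$. Therefore
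$$
\Big|\min_{0\le j\le m}\sum_kg_{kj}(\alpha_k)-g(\boldsymbol\alpha)\Big|\le3\delta. \tag{6}
$$

*Step 2: the graph.* By Lemma 6, there are $\ell$ and graphs $Q_{kj}$, for $1\le k\le K$ and $1\le j\le m$, such that
$$
\Big|\frac bK\,\ell^{1/\tau}d_{Q_{kj}}-g_{kj}\Big|<\frac{\delta}{2K}\qquad\text{on }J.
$$
For a large integer $W$, let
$$
Q_{k0}=R(\ell,W),\qquad G_k=Q_{k0}\parallel\dots\parallel Q_{km},\qquad B_k=bW/K.
$$
Let $\xi^k(\alpha)$ be the optimal investment of a single defender on $G_k$ with level $\alpha$ and budget $B_k$. It is continuous in $\alpha$ by Lemma 1. By Lemma 2(b), it gives the block $Q_{kj}$ true protection
$$
\frac{B_kd_{Q_{kj}}}{c_{G_k}}=\frac bK\,\ell^{1/\tau}d_{Q_{kj}}\cdot\frac{W}{W+O(1)},
$$
uniformly on $J$. For large $W$, this is within $\delta/K$ of $g_{kj}$ for all $k$ and all $j\ge0$.

Let *lane* $j$ be the series composition of $Q_{1j},\dots,Q_{Kj}$, in that order. Join lanes $0,\dots,m$ in parallel between $v_s$ and $t_K$. For each $k<K$, add a node $t_k$ and an edge to it from the end of every $Q_{kj}$. Call this graph $\Gamma$. The blocks $Q_{k0},\dots,Q_{km}$ form its *stage* $k$, whose edges we identify with those of $G_k$.

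By (6), the investments $\xi^1(\alpha_1),\dots,\xi^K(\alpha_K)$ together give $t_K$ a true protection within $4\delta$ of $g(\boldsymbol\alpha)$. The min-cut between $v_s$ and $t_K$ satisfies $W\le N\le W+O(1)$. We fix $W$ so large that also $b-\delta\le bW/N\le b$.

The game is played on the graph $\Gamma_n$ obtained by subdividing each edge of stage $k$ into $n^k$ edges, for every $k$.

*Step 3: the equilibria.* Given investments on $\Gamma_n$, let $\bar x^k$ record the total investment of $D_k$ along each edge of $\Gamma$. We claim that $\bar x^k-\xi^k(\alpha_k)\to0$ as $n\to\infty$, uniformly over $\boldsymbol\alpha\in J^K$ and over all PNE.

Suppose not. By compactness, along some sequence $n\to\infty$ there are levels $\boldsymbol\alpha^n\to\boldsymbol\alpha$ and PNE with $\bar x^k\to\zeta^k$ for all $k$, such that $\zeta^k\ne\xi^k(\alpha_k)$ for some $k$. Take the largest such $k$.

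A defender $D_i$ with $i<k$ invests nothing in stage $k$. Indeed, that stage meets no path to $t_i$, and moving money from it onto all edges entering $t_i$ would strictly benefit her. The investments in stage $k$ of the defenders with $i>k$ tend to zero, by the choice of $k$. Hence the total investments along the edges of stage $k$ converge to $\zeta^k|_{G_k}$.

Write $U$ for perceived protection on $G_k$. Every attack path of $G_k$, once subdivided, extends to a path from $v_s$ to $t_k$ by adding $O(n^{k-1})$ edges. The total budget is fixed, so by concavity these edges contribute $O(n^{(k-1)(1-\alpha_k^n)})$ to the protection perceived by $D_k$. Her perceived protection at the PNE is therefore at most
$$
n^{k(1-\alpha_k^n)}\Big(U_{\alpha_k}(\zeta^k|_{G_k})+o(1)\Big).
$$
Here we used concavity along each subdivided edge of stage $k$, and $\max J<1$.

On the other hand, she can deviate to $\xi^k(\alpha_k)$, spread evenly along each subdivided edge. Every path to $t_k$ crosses a block of stage $k$, so this gives her at least
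$$
n^{k(1-\alpha_k^n)}\Big(U_{\alpha_k}(\xi^k(\alpha_k))-o(1)\Big).
$$
The equilibrium condition now shows that $\zeta^k|_{G_k}$ is optimal on $G_k$ for budget $B_k$. By uniqueness it equals $\xi^k(\alpha_k)$. This investment exhausts $B_k$, so $\zeta^k$ vanishes outside stage $k$. Thus $\zeta^k=\xi^k(\alpha_k)$, a contradiction.

*Step 4: the inefficiency.* By Step 3, we can fix $n$ so that the true protection of $t_K$ is within $5\delta$ of $g(\boldsymbol\alpha)$ for every $\boldsymbol\alpha$ and every PNE. Set $L_K=1$ and $L_k=\delta$ for $k<K$. The total true cost of every PNE then lies in
$$
[\,e^{-g-5\delta},\ e^{-g+5\delta}+K\delta\,].
$$
The largest true protection that the planner can give $t_K$ is $bW/N$, so the optimal cost lies in
$$
[\,e^{-b},\ e^{-b+\delta}+K\delta\,].
$$
As $\delta\to0$, the resulting bounds on the inefficiency converge uniformly to $e^{b-g}=\Phi$. ∎

## 6 Case Study

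The graphs in Propositions 4 and 5 are large, but debiasing can also hurt on a small graph. Consider $G=X(G_1,G_2)$, where $G_1=R(4,2)$ and $G_2$ is a single edge. Thus two parallel four-step attacks lead from $v_s$ to $v_1$, and two more lead from $v_2$ to $v_t$. The remaining edges are $(v_s,v_2)$, $(v_1,v_t)$ and $(v_1,v_2)$.

The graph has 19 edges. Three edges leave $v_s$, and there are three edge-disjoint attack paths, so $N=3$.

We have $r_1=4\cdot2^{-\tau}$ and $r_2=1$, so $c_1\le c_2$ exactly when $\alpha\le2/3$. For these levels, Lemma 4 shows that the cross edge receives nothing and $u=4/(4+2^\tau)$. Each copy of $G_1$ receives $Bu/2$, which gives it true protection $Bu/4$. Each copy of $G_2$ receives $B(1-u)/2$. Hence
$$
S_G(\alpha)=\min\Big\{\frac u4+\frac{1-u}2,\ \frac u2\Big\}=\frac{\min\{1+2^{\tau-1},\,2\}}{4+2^\tau},\qquad0<\alpha\le\tfrac23 .
$$
With $B=24$, we obtain the following values, rounded to two decimals.

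| $\alpha$ | $1/3$ | $2/5$ | $1/2$ | $3/5$ | $2/3$ | $1$ |
|---|---|---|---|---|---|---|
| True protection | 7.57 | 7.70 | 8 | 7.03 | 6 | 8 |
| PoBA | 1.54 | 1.34 | 1 | 2.64 | 7.39 | 1 |

The defender with $\alpha=1/2$ puts $1$ on each of the sixteen edges of the four-step attacks, and $4$ on each of $(v_s,v_2)$ and $(v_1,v_t)$. This is exactly optimal. The defender with $\alpha=2/3$ uses $3/4$ and $6$ instead. The attacker then takes the cross edge and succeeds $e^2$ times as often. By the formula above, *every* level below $2/3$ is safer than $2/3$.

**Remark 2.** Exact optimality at an isolated biased level cannot occur on a series-parallel graph. We claim that if such a graph has $S(\alpha_0)=1/N$ for one $\alpha_0<1$, then for some $\ell$ it has the same $c$ and $d$ as $R(\ell,N)$ at every level. In particular, it is then optimally defended at every level.

The claim follows by induction. In a series composition, $S=\sum\theta_iS_i\le\sum\theta_i/N_i\le1/N$. Equality forces both parts to be optimal with $N_i=N$, and then $\ell=\ell_1+\ell_2$. In a parallel composition, $1/S\ge c_1/d_1+c_2/d_2\ge N_1+N_2$. Equality forces both parts to be optimal with $d_1=d_2$, and then $\ell=\ell_1=\ell_2$. ∎

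## 7 Summary of Findings

We compared defenders with different degrees of probability weighting on acyclic attack graphs, with one asset per defender and attack probabilities $e^{-x}$. First, spindles are the only topologies on which debiasing a single defender is harmless for every subdivision. Second, raising her level from $\alpha$ to $\beta<1$ can multiply the budget she needs by order $m^{(1-\beta)/\beta}$, although it can at most square the PoBA when the min-cut is one. Third, on $[a,1]$ the true vulnerability can approximate any continuous curve in $[0,1]$ that is minimal at $\alpha=1$. Finally, on compact ranges of biased levels, the PoBA of a multi-defender game can approximate any continuous function with values at least $1$.

A higher estimated $\alpha$ is therefore not, by itself, evidence of better security. The effect of training has to be evaluated on the attack graph being defended. Our approximation results give no bound on the size of the graphs, and they do not cover the limit $\alpha\to0$ uniformly. Determining how many edges a prescribed curve requires is a direction for future work.
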